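# A SHORT PROOF OF STRONG CONVERGENCE FOR DISCRETIZED POLYHEDRAL SWEEPING CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colombo, Henrion, Hoang and Mordukhovich studied a Bolza problem for the sweeping process over controlled polyhedra. Their main theorem asserts that, under positive linear independence of the active normals, optimal solutions of penalized Euler approximations converge in $W^{1,2}$ to a given relaxed intermediate local minimizer. We give a short, self-contained proof. Its key step is a truncation of the constraint slacks, which shows that every feasible $W^{1,2}$ arc is a strong limit of exactly feasible discrete arcs. The printed theorem is false if read literally, and we prove it with four missing provisos supplied. The discrete initial controls are fixed, minimality refers to the relaxed problem, the continuity properties of the running cost hold jointly with time at almost every time, and this cost obeys quadratic growth bounds. Examples show that none of the four can be omitted.

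**Key words:** sweeping process, controlled polyhedra, discrete approximations, slack variables, relaxation, strong convergence.

**AMS subject classifications:** 49M25, 49J45, 49J53.

## 1 Introduction

Moreau's sweeping process [11] describes a point pushed along by a moving convex set. Once the set and the starting point are given, the motion is determined. Colombo, Henrion, Hoang and Mordukhovich [4] obtained an optimization problem by letting controls act on the set itself. In [5] they considered the problem $(P)$ of minimizing

$$J[z]:=\varphi\big(x(T)\big)+\int_0^T\ell\big(t,z(t),\dot z(t)\big)\,dt \tag{1.1}$$

over absolutely continuous arcs $z=(x,u,b)\colon[0,T]\to\mathbb R^d:=\mathbb R^n\times\mathbb R^{nm}\times\mathbb R^m$ such that

$$\begin{cases}\dot x(t)\in-N\big(x(t);C(u(t),b(t))\big)\ \text{ a.e.},\quad x(0)=x_0,\\ \|u_i(t)\|=1\ \text{ for all }t\in[0,T],\ i=1,\dots,m.\end{cases} \tag{1.2}$$

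Here $C(u,b):=\{x\mid\langle u_i,x\rangle\le b_i,\ i=1,\dots,m\}$, the symbol $N$ denotes the normal cone of convex analysis, and $\varphi,\ell$ take values in $(-\infty,\infty]$. We call the arcs in (1.2) *feasible*.

The main result of [5], Theorem 4.6 there, states that optimal solutions of suitable Euler approximations $(P_k)$ converge strongly in $W^{1,2}$ to a prescribed relaxed intermediate local minimizer $\bar z$. It assumes a constraint qualification along $\bar z$ and local continuity properties of the costs. Its proof rests on two other theorems. The first, [5, Theorem 3.1], approximates $\bar z$ by feasible discrete arcs through an induction and estimates of difference quotients. It requires $\bar x\in W^{2,\infty}$ and the validity of the inclusion at all mesh points, although Theorem 4.6 lists neither assumption. The second, [5, Theorem 4.4], derives the solvability of $(P_k)$ from Attouch's theorem and the extremal principle.

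The approximation of feasible arcs is the hard step, since the normal cone at a mesh point may be much smaller than the cones along the following cell. Later papers treat it in several ways. Bounded-variation conditions on the velocities are imposed in [6, Theorem 3.1] and [2, Theorem 4.1]. The latter result also chooses the meshes and relaxes the constraint $\|u_i\|=1$. Henrion, Jourani and Mordukhovich [9] obtain strong convergence for a related problem with endpoint constraints under a uniform Slater condition, after developing error bounds and stability estimates for moving polyhedra. Closest to our construction is [7, Theorem 2.1], which concerns uncontrolled Lipschitzian polyhedra. There a constraint is made active at a mesh point whenever it is active somewhere in the following cell. The modified right-hand sides are shown to converge uniformly, and the discrete inclusion holds up to an error term. For $(P)$ one needs $W^{1,2}$-convergence of the right-hand sides and an exact inclusion.

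Our aim is to show that one truncation provides both. We set the slacks $\bar b_i-\langle\bar u_i,\bar x\rangle$ to zero where they are small. This changes them little in $W^{1,2}$ and activates all the required constraints, so the approximation theorem reduces to dominated convergence. No extra regularity, error bounds, measurable selections or well-posedness results for (1.2) are needed. The rest of the proof uses a normalization of multipliers and one lower semicontinuity argument, which yields the feasibility of a weak limit and the estimate of its cost together.

Several ingredients are borrowed. Projecting difference quotients onto normal cones and recovering $b$ from prescribed slacks come from [5], and enlarging the active set appears in [7]. The truncation is a classical Sobolev space device; see the proof of [1, Theorem 8.12]. The penalization scheme is due to Mordukhovich [10], and the use of the Mazur and Fatou lemmas follows classical lower closure arguments [3, 8]. Our contribution is to apply the truncation to the slacks, and the shorter proof that results.

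Taken word for word, [5, Theorem 4.6] is false. We prove it for arbitrary $W^{1,2}$ minimizers and possibly nonconvex costs, under its printed assumptions and the following provisos.

1. Problem $(P_k)$ fixes the initial controls as well as the initial state.
2. The arc $\bar z$ is a local minimizer of the relaxed problem.
3. For a.e. $t$, the continuity and lower semicontinuity required of $\ell$ hold jointly in time, state and velocity.
4. For $z$ near $\bar z(t)$ we have $-c-\theta\|v\|^2\le\ell(t,z,v)\le c+c\|v\|^2$ with $\theta<1$. For Lipschitzian $\bar z$, an upper bound on bounded sets can replace the second inequality.

The proof in [5] uses the first two, and both are explicit in [2]. The last two are our conditions for the passages to the limit under the integral sign made in [5]; compare [2, (H5)].

Section 2 approximates feasible arcs, and Section 3 proves the existence and convergence of discrete optimal solutions. These two sections contain the entire proof. Section 4 shows by examples that no proviso can be deleted, and Section 5 comments on the scope of the argument.

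Norms in finite dimensions are Euclidean, and $W^{1,2}$ carries the norm $\|y(0)\|+\|\dot y\|_{L^2}$. We use the following textbook facts [1, 8]. Multiplication is continuous in $W^{1,2}[0,T]$, and weak convergence in this space implies uniform convergence. An $L^2$-convergent sequence has an a.e. convergent subsequence with an $L^2$ majorant. A weak limit in $L^2$ is a strong limit of convex combinations of the tails of the sequence (Mazur's lemma). Finally, if $f\colon\mathbb R^d\to(-\infty,\infty]$ is bounded below, then its largest convex lower semicontinuous (l.s.c.) minorant is the supremum of its affine minorants.

## 2 Discrete Approximation of Feasible Arcs

This section concerns only the dynamics. For $z=(x,u,b)\in\mathbb R^d$ define the *slacks* and the admissible multipliers by

$$s_i(z):=b_i-\langle u_i,x\rangle,\qquad \Lambda(z):=\big\{\lambda\in\mathbb R^m_+\ \big|\ \lambda_is_i(z)=0,\ i=1,\dots,m\big\}.$$

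By the Farkas lemma, the set $F(z):=-N(x;C(u,b))$ is

$$F(z)=\Big\{-\sum_{i=1}^m\lambda_iu_i\ \Big|\ \lambda\in\Lambda(z)\Big\}\ \text{ if }s(z)\ge0, \tag{2.1}$$

and it is empty otherwise. With $G(z):=F(z)\times\mathbb R^{nm}\times\mathbb R^m$, the inclusion in (1.2) becomes $\dot z\in G(z)$. By continuity, the slacks of a feasible arc are nonnegative on all of $[0,T]$.

Fix any meshes $\Delta_k=\{0=t_0^k<\dots<t_k^k=T\}$ whose largest steps tend to zero, and put $\tau_k(t):=t_j^k$ on the cell $[t_j^k,t_{j+1}^k)$. A *discrete arc* on $\Delta_k$ is a continuous function $z=(x,u,b)$, affine on each cell, such that

$$\dot z(t)\in G\big(z(\tau_k(t))\big)\ \text{ for }t\notin\Delta_k,\qquad s(z(T))\ge0,\qquad\|u_i(t_j^k)\|=1\ \text{ for all }i\text{ and }j<k. \tag{2.2}$$

These are the piecewise linear extensions of the solutions of the explicit Euler scheme in [5].

Let $\Pi_k$ denote piecewise linear interpolation on $\Delta_k$. It replaces the derivative by its cell averages, so it increases neither the $W^{1,2}$ norm nor Lipschitz constants. We have $\Pi_ky\to y$ in $W^{1,2}$ for $C^1$ functions $y$, and these are dense. Hence

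$$y^k\to y\ \text{ in }W^{1,2}\quad\Longrightarrow\quad\Pi_ky^k\to y\ \text{ in }W^{1,2}. \tag{2.3}$$

The next theorem contains [5, Theorem 3.1].

**Theorem 2.1 (strong approximation of feasible $W^{1,2}$ arcs).** *Let $\bar z=(\bar x,\bar u,\bar b)\in W^{1,2}$ be feasible. Then there are discrete arcs $z^k$ on $\Delta_k$, with $z^k(0)=\bar z(0)$ and $\|u_i^k(T)\|=1$ for all $i$, such that $z^k\to\bar z$ in $W^{1,2}$. If $\bar z$ is Lipschitzian, then the arcs $z^k$ have a common Lipschitz constant.*

**Proof.** We choose in turn the slacks, the state and the controls.

*Step 1: slacks.* The functions $\sigma_i(t):=s_i(\bar z(t))$ are nonnegative and belong to $W^{1,2}$. Take positive numbers $\delta_k\to0$ such that every $\sigma_i$ oscillates by at most $\delta_k$ on each cell of $\Delta_k$. Fix a $C^1$ function $\psi\ge0$ with $\psi(r)=0$ for $r\le1$ and $\psi(r)=r$ for $r\ge2$, and set

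$$\sigma_i^k:=\delta_k\,\psi(\sigma_i/\delta_k).$$

The choice of $\delta_k$ gives

$$\sigma_i(t)=0\quad\Longrightarrow\quad\sigma_i^k(\tau_k(t))=0. \tag{2.4}$$

Moreover, $\sigma_i^k(0)=\sigma_i(0)$ for large $k$, and $\dot\sigma_i^k=\psi'(\sigma_i/\delta_k)\dot\sigma_i$. The factor $\psi'(\sigma_i/\delta_k)$ is uniformly bounded and eventually equals $1$ at each point where $\sigma_i>0$. At almost every point where $\sigma_i=0$ we have $\dot\sigma_i=0$, since such a point minimizes $\sigma_i$. By dominated convergence, $\sigma_i^k\to\sigma_i$ in $W^{1,2}$.

*Step 2: state.* Consider the closed convex cones

$$K_k(t):=\Big\{-\sum_{i=1}^m\lambda_i\bar u_i(\tau_k(t))\ \Big|\ \lambda_i\ge0,\ \ \lambda_i\sigma_i^k(\tau_k(t))=0\ \text{ for all }i\Big\},$$

which are constant on each cell. Fix $t<T$ with $\dot{\bar x}(t)\in F(\bar z(t))$ and write $\dot{\bar x}(t)=-\sum_i\lambda_i\bar u_i(t)$ with $\lambda\in\Lambda(\bar z(t))$. By (2.4), the same $\lambda$ is admissible in $K_k(t)$ for every $k$. Therefore

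$$e_k(t):=\operatorname{dist}\big(\dot{\bar x}(t);K_k(t)\big)\le\sum_{i=1}^m\lambda_i\big\|\bar u_i(t)-\bar u_i(\tau_k(t))\big\|\to0.$$

Since $0\in K_k(t)$, we also have $e_k\le\|\dot{\bar x}\|$, and so $e_k\to0$ in $L^2$.

Let $w^k$ be the derivative of $\Pi_k\bar x$. Define $x^k$ by $x^k(0):=x_0$ and by taking for $\dot x^k(t)$ the projection of $w^k(t)$ onto $K_k(t)$. Then $x^k$ is affine on each cell. Projections are nonexpansive, so

$$\|\dot x^k(t)-\dot{\bar x}(t)\|\le\|w^k(t)-\dot{\bar x}(t)\|+e_k(t).$$

Together with (2.3), this gives $x^k\to\bar x$ in $W^{1,2}$.

*Step 3: controls.* Put

$$u^k:=\Pi_k\bar u,\qquad b_i^k:=\Pi_k\big(\sigma_i^k+\langle\bar u_i,x^k\rangle\big).$$

The function in parentheses converges in $W^{1,2}$ to $\sigma_i+\langle\bar u_i,\bar x\rangle=\bar b_i$. Thus $z^k:=(x^k,u^k,b^k)\to\bar z$ by (2.3). At all mesh points we have $u^k=\bar u$ and $s_i(z^k)=\sigma_i^k\ge0$. Hence $F(z^k(\tau_k(t)))=K_k(t)$ by (2.1), and (2.2) follows. For large $k$ we also have $z^k(0)=\bar z(0)$. For the finitely many other $k$, use the constant arc $\bar z(0)$ instead.

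The last assertion follows from $\|\dot x^k\|\le\|w^k\|$, from $|\dot\sigma_i^k|\le\|\psi'\|_\infty|\dot\sigma_i|$, and from the formulas for $u^k$ and $b^k$. △

## 3 Existence and Convergence of Discrete Minimizers

We now bring in the cost. Let $\ell_F(t,z,v)$ equal $\ell(t,z,v)$ if $v\in G(z)$ and $\infty$ otherwise. Let $\widehat\ell_F(t,z,\cdot)$ be the largest convex l.s.c. minorant of $\ell_F(t,z,\cdot)$. Since $G(z)$ is closed and convex,

$$\widehat\ell_F(t,z,v)=\infty\ \text{ whenever }\ v\notin G(z). \tag{3.1}$$

The relaxed cost $\widehat J$ is (1.1) with $\widehat\ell_F$ in place of $\ell$. Its integral may be read as an upper integral, since we only compare it with integrals of summable majorants. Given a reference arc $\bar z$, write

$$D[z]:=\int_0^T\|\dot z(t)-\dot{\bar z}(t)\|^2\,dt.$$

**Definition 3.1 (relaxed intermediate local minimizers).** *A feasible arc $\bar z\in W^{1,2}$ of finite cost is a* RELAXED INTERMEDIATE LOCAL MINIMIZER *(r.i.l.m.) for $(P)$ if there is $\varepsilon>0$ such that*

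$$J[\bar z]=\widehat J[\bar z]\le\widehat J[z]$$

*for all feasible arcs $z$ with $\max_t\|z(t)-\bar z(t)\|<\varepsilon$ and $D[z]<\varepsilon$.*

This is the property invoked in the proof of [5, Theorem 4.6]; see also [2, Definition 3.3] and Example 4.2 below. Given such $\bar z$ and $\varepsilon$, problem $(P_k)$ is to minimize

$$J_k[z]:=\varphi\big(x(T)\big)+\int_0^T\ell\big(\tau_k(t),z(\tau_k(t)),\dot z(t)\big)\,dt+D[z]$$

over the discrete arcs on $\Delta_k$ that satisfy

$$z(0)=\bar z(0),\qquad\|z(t)-\bar z(t)\|\le\varepsilon/2\ \text{ for }t\in\Delta_k,\qquad D[z]\le\varepsilon/2. \tag{3.2}$$

On uniform meshes this is the problem of [5], except that the initial condition printed there is only $x(0)=x_0$. Theorem 3.4 covers both versions.

**Definition 3.2 (positive linear independence).** *Let $\Omega$ be the set of $z\in\mathbb R^d$ for which $\lambda=0$ is the only $\lambda\in\Lambda(z)$ with $\sum_i\lambda_iu_i=0$. The arc $\bar z$ satisfies the* POSITIVE LINEAR INDEPENDENCE CONSTRAINT QUALIFICATION *(PLICQ) if $\bar z(t)\in\Omega$ for all $t\in[0,T]$.*

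The usual normalization of multipliers gives all that we need from this condition.

**Proposition 3.3 (closedness of the velocity mapping).** *The set $\Omega$ is open. If $z^\nu\to z\in\Omega$, $v^\nu\in G(z^\nu)$ and $v^\nu\to v$, then $v\in G(z)$.*

**Proof.** Let $z^\nu\to z\in\Omega$ and $\lambda^\nu\in\Lambda(z^\nu)$, and suppose that the vectors $\sum_i\lambda_i^\nu u_i^\nu$ are bounded. Then the $\lambda^\nu$ are bounded. Indeed, otherwise a subsequence of $\lambda^\nu/\|\lambda^\nu\|$ would converge to a unit vector $\lambda\in\Lambda(z)$ with $\sum_i\lambda_iu_i=0$.

If all $z^\nu$ were outside $\Omega$, we could choose $\lambda^\nu$ with $\sum_i\lambda_i^\nu u_i^\nu=0$ and $\|\lambda^\nu\|=\nu$. Hence $\Omega$ is open. For the second claim, let $\lambda^\nu$ represent the $x$-component of $v^\nu$ as in (2.1). Then $s(z)\ge0$, and a cluster point of $\lambda^\nu$ lies in $\Lambda(z)$ and represents the $x$-component of $v$. △

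Consider the compact tube $Q:=\{(t,z)\mid t\in[0,T],\ \|z-\bar z(t)\|\le\varepsilon/2\}$. Under PLICQ, Proposition 3.3 gives $Q\subset[0,T]\times\Omega$ for small $\varepsilon$. As in [5], we build $(P_k)$ with $\varepsilon$ small enough for this inclusion and for the following local assumptions to hold.

**(H1)** The arc $\bar z$ satisfies PLICQ. The function $\varphi$ is l.s.c. on the ball $\|x-\bar x(T)\|\le\varepsilon/2$ and continuous at $\bar x(T)$. The function $\ell(t,\cdot,\cdot)$ is l.s.c. on $\{(z,v)\mid(t,z)\in Q\}$ for all $t$ and continuous at $(\bar z(t),\dot{\bar z}(t))$ for a.e. $t$.

**(H2)** For a.e. $t$, these two properties of $\ell$ hold at the same points jointly in $(t,z,v)$, relative to $Q\times\mathbb R^d$.

**(H3)** There are $c\ge0$ and $\theta\in[0,1)$ such that

$$-c-\theta\|v\|^2\le\ell(t,z,v)\le c+c\|v\|^2\quad\text{on }Q\times\mathbb R^d.$$

If $\bar z$ is Lipschitzian, the upper estimate may be replaced by boundedness from above on bounded subsets of $Q\times\mathbb R^d$.

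Condition (H1) collects the assumptions of [5, Theorem 4.6]. Condition (H2) adds nothing when $\ell$ is independent of $t$.

**Theorem 3.4 (existence and strong convergence of discrete minimizers).** *Let $\bar z$ be an r.i.l.m. for $(P)$, and let (H1)–(H3) hold with $\varepsilon$ chosen as above. Then $(P_k)$ has optimal solutions for all large $k$, and every sequence $\bar z^k$ of them satisfies*

$$\bar z^k\to\bar z\ \text{ in }W^{1,2}\qquad\text{and}\qquad J_k[\bar z^k]\to J[\bar z].$$

*If the initial condition in (3.2) is weakened to $x(0)=x_0$, the same holds with $D[\bar z^k]\to0$ in place of the $W^{1,2}$-convergence.*

**Proof.** We treat both initial conditions together. When $\bar z^k(0)=\bar z(0)$, the relation $D[\bar z^k]\to0$ is exactly the $W^{1,2}$-convergence.

*Step 1: existence and the upper estimate.* The arcs $z^k$ of Theorem 2.1 satisfy (3.2) for large $k$. In terms of nodal values, the feasible set of $(P_k)$ is therefore nonempty. It is bounded by (3.2) and closed by Proposition 3.3, and $J_k$ is l.s.c. on it by (H1). Thus optimal solutions $\bar z^k$ exist.

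Every subsequence of $\dot z^k$ has a further subsequence that converges a.e. to $\dot{\bar z}$ under an $L^2$ majorant, which can be taken constant if $\bar z$ is Lipschitzian. Hence (H1)–(H3) and dominated convergence give $J_k[z^k]\to J[\bar z]$, and so

$$\limsup_{k\to\infty}J_k[\bar z^k]\le J[\bar z]. \tag{3.3}$$

*Step 2: a weak limit.* By (3.2) and (3.3), every subsequence has a further one, not relabeled, along which

$$\bar z^k\to\tilde z\ \text{ weakly in }W^{1,2},\qquad D[\bar z^k]\to\gamma\ge0,\qquad J_k[\bar z^k]\to\mu\in[-\infty,J[\bar z]].$$

It suffices to prove that $\gamma=0$ and $\mu=J[\bar z]$. Uniform convergence gives $\bar z^k(\tau_k(t))\to\tilde z(t)$ for $t<T$. Using also the continuity of $\tilde z$ and the weak lower semicontinuity of $D$, we get

$$\tilde x(0)=x_0,\qquad\|\tilde u_i(t)\|=1\ \text{ and }\ (t,\tilde z(t))\in Q\ \text{ for all }i,t,\qquad D[\tilde z]\le\varepsilon/2. \tag{3.4}$$

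Fix $\rho\in(\theta,1)$, write $v_k:=\dot{\bar z}^k$, and move part of the penalty into the integrand by setting

$$\begin{aligned}g_k(t)&:=\ell\big(\tau_k(t),\bar z^k(\tau_k(t)),v_k(t)\big)+\rho\|v_k(t)-\dot{\bar z}(t)\|^2,\\ f_t(v)&:=\ell_F\big(t,\tilde z(t),v\big)+\rho\|v-\dot{\bar z}(t)\|^2.\end{aligned}$$

With $\kappa:=(\rho-\theta)/2$ and the summable function $\beta:=c+\|\dot{\bar z}\|^2/\kappa$, condition (H3) yields

$$g_k(t)\ge\kappa\|v_k(t)\|^2-\beta(t),\qquad f_t(v)\ge-\beta(t). \tag{3.5}$$

By Mazur's lemma, there are finite convex combinations $\sum_{l\ge k}\alpha_{kl}v_l$ that converge to $\dot{\tilde z}$ a.e. Using the same weights, put

$$g:=\liminf_{k\to\infty}\sum_{l\ge k}\alpha_{kl}g_l.$$

We have $J_k[\bar z^k]=\varphi(\bar x^k(T))+\int_0^Tg_k\,dt+(1-\rho)D[\bar z^k]$. Since $g_k\ge-\beta$, Fatou's lemma gives $\int_0^Tg\,dt\le\limsup_k\int_0^Tg_k\,dt$. As $\varphi$ is l.s.c., it follows that

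$$\varphi\big(\tilde x(T)\big)+\int_0^Tg(t)\,dt+(1-\rho)\gamma\le\mu\le J[\bar z]. \tag{3.6}$$

In particular, $g$ is summable.

*Step 3: a pointwise estimate.* Fix $t$ outside all the meshes such that (H2) applies, both $\dot{\bar z}(t)$ and $\dot{\tilde z}(t)$ exist, and the convex combinations converge to $\dot{\tilde z}(t)$. Almost every $t$ has these properties. For every affine function $a\le f_t$ we claim that

$$\liminf_{k\to\infty}\big[g_k(t)-a(v_k(t))\big]\ge0. \tag{3.7}$$

Otherwise the bracket is at most some $-\eta<0$ along a subsequence. By (3.5), the vectors $v_k(t)$ are bounded along it, so we may assume that they converge to some $v$. Proposition 3.3 gives $v\in G(\tilde z(t))$. Then (H2) gives $f_t(v)-a(v)\le-\eta$, which contradicts $a\le f_t$.

Averaging (3.7) with the weights $\alpha_{kl}$ shows that $a(\dot{\tilde z}(t))\le g(t)$. Since $f_t$ is bounded below, the supremum of all such $a$ is its largest convex l.s.c. minorant. The function $\widehat\ell_F(t,\tilde z(t),\cdot)$ is a convex l.s.c. minorant of $f_t$, and therefore

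$$\widehat\ell_F\big(t,\tilde z(t),\dot{\tilde z}(t)\big)\le g(t)\quad\text{for a.e. }t. \tag{3.8}$$

*Step 4: conclusion.* Since $g$ is finite a.e., (3.8) and (3.1) show that $\dot{\tilde z}\in G(\tilde z)$ a.e. By (3.4), the arc $\tilde z$ is then feasible and lies in the neighborhood from Definition 3.1. That definition, (3.8) and (3.6) give

$$J[\bar z]+(1-\rho)\gamma\le\widehat J[\tilde z]+(1-\rho)\gamma\le\mu\le J[\bar z].$$

Hence $\gamma=0$ and $\mu=J[\bar z]$. △

## 4 Role of the Assumptions

The following examples show that each proviso listed in Section 1 is needed in some form. Throughout, $n=m=T=1$, $x_0=0$, $\varphi=0$, $t_j^k=j/k$, and $\varepsilon\in(0,1)$ is arbitrary. Condition (H1) always holds, and all the arcs we construct have $u\equiv1$.

**Example 4.1 (initial controls, time dependence and growth).** Let $\bar z\equiv(0,1,1)$. The inequality constraint is inactive on $Q$, so $x\equiv0$ while $b$ can vary freely. In each case below, $\ell(t,\cdot,\cdot)=0$ for all but countably many $t$. Thus $\bar z$ is an r.i.l.m. of cost zero, and only the proviso named fails.

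(a) *Initial controls.* Let $\ell=0$ and require only $x(0)=x_0$ in $(P_k)$. The constant arc $(0,1,1+\varepsilon/2)$ is optimal for every $k$ and differs from $\bar z$.

(b) *Condition* (H2). Let $\ell=\dot b$ for rational $t$ and $\ell=0$ otherwise. Then $J_k[z]=b(1)-1+D[z]$. The choice $b(t)=1-\varepsilon t/2$ has cost $\varepsilon^2/4-\varepsilon/2<0$ for every $k$. Strong convergence of optimal solutions to $\bar z$ would force their costs to tend to zero, so it fails.

(c) *The lower bound in* (H3). Let $\ell=-\dot b^{\,2}$ for $t=0$ and $\ell=0$ otherwise. The lower bound holds with $\theta=1$, and

$$J_k[z]=D[z]-\int_0^{1/k}\dot b^{\,2}\,dt\ge0.$$

For $k\ge2/\varepsilon$, the choice $b(t)=1+\sqrt{k\varepsilon/2}\,\min\{t,1/k\}$ is admissible and has cost zero. It is thus optimal, although $D=\varepsilon/2$. The restriction $\theta<1$ is therefore sharp.

(d) *The upper bound in* (H3). Let $\ell=b/t^2$ if $t\in\{1,1/2,1/3,\dots\}$ and $\ell=0$ otherwise, so that $\ell\ge0$ on $Q\times\mathbb R^d$. For prime $k\ge2/\varepsilon$, the Cauchy–Schwarz inequality gives

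$$J_k[z]=k\,b(1/k)+D[z]\ge k-\sqrt{kD[z]}+D[z].$$

The right-hand side is strictly decreasing in $D[z]\in[0,\varepsilon/2]$. Equality with $D[z]=\varepsilon/2$ is attained by $b(t)=1-\sqrt{k\varepsilon/2}\,\min\{t,1/k\}$. Hence every optimal solution has $D=\varepsilon/2$ for these $k$.

In [5] an r.i.l.m. is introduced as an intermediate local minimizer of $J$ with $J[\bar z]=\widehat J[\bar z]$, and local minimality for $\widehat J$ is stated as a consequence. This is correct when $\ell$ is convex and l.s.c. in the velocity. In general, the convergence theorem fails under that weaker wording.

**Example 4.2 (minimality for the relaxed cost is essential).** Let $\bar z\equiv(0,1,0)$ and

$$\ell:=-\big|x\,\dot x\,(\dot b-\dot x)\big|^{1/3}.$$

Conditions (H1)–(H3) hold. A feasible arc near $\bar z$ has $u\equiv1$. It satisfies $\dot x=0$ a.e. where $b>x$, and $\dot b=\dot x$ a.e. where $b=x$. Its cost is thus zero, and $\bar z$ is a local minimizer of $J$. Also $\widehat J[\bar z]=0$, because $\ell$ vanishes when $x=0$.

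For $0<r\le\varepsilon/2$, start from $\bar z(0)$ and take $(\dot x,\dot b)=(-r,0)$ on the cells with even index $j$ and $(\dot x,\dot b)=(0,-r)$ on the others. At the even nodes we have $x=b=-rt_j^k/2$, so (2.2) holds, and so does (3.2). The cost of this arc is

$$r^2-\frac rk\sum_{j<k,\ j\text{ even}}\big(t_j^k/2\big)^{1/3}\ \longrightarrow\ r^2-\frac r2\int_0^1(t/2)^{1/3}\,dt.$$

The limit is negative for small $r$. As in Example 4.1(b), optimal solutions of $(P_k)$ cannot converge strongly to $\bar z$.

## 5 Concluding Remarks

The proof separates the roles of the assumptions. The approximation of feasible $W^{1,2}$ arcs needs no constraint qualification, and PLICQ enters only through Proposition 3.3. The upper bound in (H3) serves only to obtain (3.3), which is inequality (4.16) of [5]. Theorem 3.4 therefore remains valid, with the same proof, for any extended-real-valued running cost that satisfies (3.3) and the remaining assumptions.

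The construction in Theorem 2.1 relies on the freedom to vary every right-hand side $b_i$. We have not derived convergence rates from it, nor the bounds on the variation of the discrete velocities that are used in [6] to obtain necessary optimality conditions. The existence results for sweeping trajectories in [5, Section 2] are independent of the convergence theorem and are not treated here.
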